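\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tube}{\mathcal{T}^{\varepsilon r}}
\newcommand{\lift}{\widehat{\phi}}
\newcommand{\Eh}{\mathcal{E}_B(\phi)}
\newcommand{\Ev}{\mathcal{E}_B^{\perp}(\phi)}
\newcommand{\twist}{\kappa^{\perp *}}

\begin{document}

\title{Eigenvalue Bounds on a Tube via the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradients of low-frequency Laplacian eigenvectors can be used to recover the tangent spaces of a manifold from noisy samples. Kohli, Robertson, Mishne and Cloninger explain this by bounding each Neumann or Dirichlet eigenvalue of a tube around the manifold in terms of the horizontal and vertical energies of its eigenfunction. Their proof computes, block-diagonalizes and inverts the metric of the tube in normal bundle coordinates. In this paper, we prove their theorem, with the same hypotheses and constants, without computing that metric. We split the Euclidean gradient into its tangential and normal parts, and obtain all three bounds from the chain rule and the triangle inequality in $L^2$. The argument also removes a smallness assumption from one of their corollaries. Finally, we give a short proof of their second theorem, on the stability of the graph Laplacian under sub-Gaussian noise, which improves its dependence on the bandwidth.
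\end{abstract}

\maketitle

\section{Introduction}
Laplacian eigenfunctions are a standard source of coordinates for manifolds and point clouds~\cite{BN,CL,JMS}. When the data is noisy, it fills out a tube around a submanifold $B$, and the relevant eigenfunctions are those of the tube. Kohli, Robertson, Mishne and Cloninger~\cite{KRMC} use their gradients to estimate the tangent spaces of $B$, in an algorithm called LEGO. The main result behind the algorithm~\cite[Theorem~3.4]{KRMC} compares an eigenvalue with two energies of its eigenfunction: a horizontal one, for variation along $B$, and a vertical one, for variation across the tube. The vertical energy is weighted by the inverse square of the tube width, so it must be small at low frequencies.

The only proof of this theorem that we know of is the original one, which follows the treatment of quantum waveguides by Haag, Lampart and Teufel~\cite{HLT}. It starts from their formula for the pullback of the Euclidean metric to the normal bundle~\cite[Lemma~4.1]{HLT}. It then removes the off-diagonal blocks by Gram--Schmidt orthogonalization, factors the horizontal block as a square, checks positivity, and inverts the metric to find the Riemannian gradient~\cite[Lemmas~3.2 and~3.3]{KRMC}. The resulting quadratic form is estimated from below and from above in two separate computations.

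All of these steps serve to express the gradient in terms of the coordinate derivatives that define the energies. However, the theorem only compares norms, so one may equally well express the coordinate derivatives in terms of the gradient. In this direction the relation is just the chain rule, and there is nothing to orthogonalize or invert.

The ingredients of this approach are classical. The derivative of a normal frame is given by the Weingarten equation, which also underlies the metric computation in~\cite{HLT}. For hypersurfaces, applying the chain rule to the tangential and normal parts of the gradient is routine in the study of thin films; see, for example, Di Fratta and Slastikov~\cite[Lemma~1]{DFS}. Our observation is that this step alone yields the bounds of~\cite{KRMC} in every codimension, including the terms caused by the twisting of the normal frame.

\subsection{Our contributions}
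We give self-contained proofs of the principal theorem in each of the two theoretical parts of~\cite{KRMC}. Neither proof uses a result from~\cite{KRMC} or~\cite{HLT}.

$\bullet$\ Eigenvalue bounds: We prove the main theorem of~\cite{KRMC} at full strength (Theorem~\ref{thm:main}). The proof has no auxiliary lemmas, and the upper and lower bounds come from the same inequality. We also recover the consequences~\cite[Corollary~3.5, Theorem~3.6 and Corollary~3.7]{KRMC} in a few lines each. The upper bound on the horizontal energy comes with a smaller constant and no restriction on the twisting.

$\bullet$\ Stability of the graph Laplacian: We prove~\cite[Theorem~4.6]{KRMC} by following relative errors in the matrix entries (Theorem~\ref{thm:graph}). This replaces a chain of four intermediate results by one computation. It also lowers the factor $\exp(48R^2/\sigma^2)$ to $\exp(5R^2/\sigma^2)$, where $R$ is the radius of the data and $\sigma$ is the bandwidth.

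\subsection{Organization}
Section~\ref{sec:tube} contains the geometric setting, the main theorem and its corollaries. Section~\ref{sec:graph}, which is independent of it, concerns the graph Laplacian. The corresponding proofs are in Appendices~\ref{app:tube} and~\ref{app:graph}.

\section{The Euclidean gradient controls the horizontal and vertical energies}
\label{sec:tube}
Here, we recall the definitions from~\cite{KRMC} that enter the statement of the theorem, and then state the results.

\subsection{Preliminaries}
Let $B\subset\R^{d+k}$ be a smooth, compact, connected, embedded submanifold of dimension $d$, possibly with boundary. Write $NB^r$ for the set of pairs $(x,\nu)$ with $x\in B$, $\nu\perp T_xB$ and $|\nu|<r$. The radius $r>0$ is such that $\Psi(x,\nu)=x+\nu$ is a diffeomorphism from $NB^r$ onto its image. For $\varepsilon\in(0,1)$, the tube $\tube$ is the image of $NB^r$ under $F(x,\nu)=x+\varepsilon\nu$.

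Take local coordinates $x^1,\dots,x^d$ on $B$, with $\partial_i=\partial/\partial x^i$ and Gram matrix $g=(\langle\partial_ix,\partial_jx\rangle)$, and a local orthonormal normal frame $e_1,\dots,e_k$. We write $\nu=n^\beta e_\beta$, summing over repeated indices. A function $\phi$ on $\tube$ has the lift $\lift=\phi\circ F$, that is,
\begin{equation}\label{eq:lift}
\lift(x,n)=\phi\big(x+\varepsilon n^\beta e_\beta(x)\big),\qquad |n|<r.
\end{equation}
We equip $NB^r$ with the pullback of Lebesgue measure under $F$, denoted $dV_{g^\varepsilon}$ in~\cite{KRMC}. Thus $L^2$ norms on $NB^r$ and on $\tube$ agree, and we write $\|\cdot\|$ for both. Single bars denote the Euclidean norm of a vector or the operator norm of a matrix. The normalized horizontal and vertical energies of $\phi\neq0$ are
\begin{equation}\label{eq:energies}
\Eh=\frac{1}{\lambda_{B_2}}\,\frac{\|g^{-1/2}\nabla_x\lift\|^2}{\|\phi\|^2},
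\qquad
\Ev=\frac{r^2}{C_k}\,\frac{\|\nabla_n\lift\|^2}{\|\phi\|^2},
\end{equation}
where $\nabla_x$ and $\nabla_n$ are the vectors of partial derivatives in the $x^i$ and the $n^\beta$. The constants $\lambda_{B_2}$ and $C_k$ are the smallest positive Laplacian eigenvalues of $B$ and of the unit ball in $\R^k$, for the chosen boundary conditions. We use only that they are positive.

The second fundamental form and the normal connection are described by the matrices
\begin{equation}\label{eq:HGamma}
(H_\beta)_{ij}=\langle e_\beta,\partial_i\partial_jx\rangle=-\langle\partial_ie_\beta,\partial_jx\rangle,
\qquad
(\Gamma_\beta)_{i\alpha}=\langle\partial_ie_\beta,e_\alpha\rangle.
\end{equation}
The two expressions for $H_\beta$ agree because $\langle e_\beta,\partial_jx\rangle=0$, and the first shows that $H_\beta$ is symmetric. The maximal curvature and the maximal twisting are
\begin{equation}\label{eq:kappas}
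\kappa^*=\sup_{x\in B}\max_{|w|=1}\Big(\sum_{\beta}\big(w^Tg^{-1/2}H_\beta g^{-1/2}w\big)^2\Big)^{1/2},
\qquad
\twist=\sup_{x\in B}\Big(\sum_{\beta}\big|g^{-1/2}\Gamma_\beta\big|^2\Big)^{1/2},
\end{equation}
and we abbreviate
\[
a=\varepsilon r\kappa^*,\qquad b=\varepsilon r\twist.
\]
The factors $g^{-1/2}$ pass to an orthonormal basis of $T_xB$, so none of the quantities in Eq.~\ref{eq:energies} and~\ref{eq:kappas} depends on the coordinates on $B$. At any given point we may therefore take $g=I$.

\begin{remark}
We spell out two features of the setting of~\cite{KRMC}.
\begin{enumerate}
\item Both $\Eh$ and $\twist$ depend on the normal frame, and the same frame is used for both. If there is no global frame, we partition $B$ into finitely many Borel sets and fix a frame near the closure of each. Our estimates are pointwise before integration, so they hold for every such choice, and also if local frames are combined by a partition of unity.
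\item We have $r\kappa^*\le1$, and hence $a<1$. Otherwise, at some point with $g=I$, there would be $|n|<r$ and $w\ne0$ with $n^\beta H_\beta w=w$. By Eq.~\ref{eq:HGamma}, the vector $w^j\partial_jx$ would be orthogonal to all the partial derivatives $\partial_ix+n^\beta\partial_ie_\beta$ and $e_\alpha$ of the diffeomorphism $\Psi$, which is impossible.
\end{enumerate}
\end{remark}

Eigenfunctions have their usual weak meaning. A Neumann (respectively, Dirichlet) eigenfunction with eigenvalue $\lambda$ is a nonzero $\phi$ in $H^1$ (respectively, $H^1_0$) of the interior of $\tube$ such that $\int\langle\nabla\phi,\nabla\psi\rangle=\lambda\int\phi\psi$ for all $\psi$ in the same space. Such a $\phi$ is smooth in the interior, and taking $\psi=\phi$ gives $\|\nabla\phi\|^2=\lambda\|\phi\|^2$.

To see the idea of the proof, let $B$ be a circle of radius $l$ in the plane, parameterized by arc length, so that $\tube$ is an annulus. In polar coordinates $(\rho,\vartheta)$, the gradient has the tangential component $u=\rho^{-1}\partial_\vartheta\phi$ and the normal component $v=\partial_\rho\phi$. Since $x=l\vartheta$ and $\rho=l+\varepsilon n$, we have $\partial_n\lift=\varepsilon v$ and $\partial_x\lift=u+(\varepsilon n/l)u$. The vertical energy therefore measures $\|v\|$ exactly, and the horizontal energy measures $\|u\|$ up to a relative error $a=\varepsilon r/l$. In general, $\nabla_x\lift$ contains just one more term, of size at most $b|v|$.

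\subsection{Our results}
The following is~\cite[Theorem~3.4]{KRMC}.

\begin{theorem}\label{thm:main}
Every Neumann or Dirichlet eigenpair $(\lambda,\phi)$ of $-\Delta$ on $\tube$ satisfies
\begin{align}
\lambda&\ge\frac{C_k}{(\varepsilon r)^2}\,\Ev,\label{eq:main1}\\
\lambda&\ge\frac{\lambda_{B_2}\Eh}{(1+\varepsilon r\kappa^*)^2}+\frac{C_k\Ev}{(\varepsilon r)^2}
-\frac{2\twist\sqrt{\lambda_{B_2}C_k\Eh\Ev}}{(1+\varepsilon r\kappa^*)^2},\label{eq:main2}\\
\lambda&\le\frac{\lambda_{B_2}\Eh}{(1-\varepsilon r\kappa^*)^2}
+\bigg(\Big(\frac{\twist}{1-\varepsilon r\kappa^*}\Big)^2+\frac1{(\varepsilon r)^2}\bigg)C_k\Ev
+\frac{2\twist\sqrt{\lambda_{B_2}C_k\Eh\Ev}}{(1-\varepsilon r\kappa^*)^2}.\label{eq:main3}
\end{align}
\end{theorem}

The same proof bounds each energy in terms of the eigenvalue, with no parameter to optimize.

\begin{corollary}\label{cor:energies}
For $(\lambda,\phi)$ as above, the following hold.
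\begin{enumerate}
\item[(i)] If $r\le\sqrt{C_k/\lambda_{B_2}}$, then $\Ev\le\varepsilon^2\lambda/\lambda_{B_2}$.
\item[(ii)] $\Eh\le\big((1+a)^2+b^2\big)\lambda/\lambda_{B_2}$.
\item[(iii)] If $C_k(\varepsilon r)^{-2}\Ev\le(1-\eta)\lambda$ and $\frac{b^2}{b^2+(1-a)^2}<\eta<1$, then
\[
\Eh\ge\big((1-a)\sqrt\eta-b\sqrt{1-\eta}\big)^2\lambda/\lambda_{B_2}.
\]
\end{enumerate}
\end{corollary}

Parts (i) and (iii) are as in~\cite[Corollary~3.5]{KRMC}. With $t=b^2/(1+a)^2$, the counterpart of (ii) there assumes $t<1$ and has the constant $(1+a)^2/(1-t)$. Our constant is $(1+a)^2(1+t)$, and it is valid for all $t$.

Next, we recover~\cite[Theorem~3.6 and Corollary~3.7]{KRMC}, which show that a thin tube has many Neumann eigenfunctions of small vertical energy. As in that paper, the trial functions are constant on the fibers. Let $\lambda_{B_1}\le\lambda_{B_2}\le\cdots$ be the Neumann eigenvalues of $B$, repeated according to multiplicity, and let $\mathcal R_B(f)=\int_B|\mathrm{grad}\,f|^2/\int_Bf^2$.

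\begin{corollary}\label{cor:low}
Let $f\in C^\infty(B)$ be nonzero, and define $\phi$ on $\tube$ by $\lift(x,n)=f(x)$. Then
\begin{equation}\label{eq:rayleigh}
\frac{(1-a)^d}{(1+a)^{d+2}}\,\mathcal R_B(f)\le\frac{\|\nabla\phi\|^2}{\|\phi\|^2}\le\frac{(1+a)^d}{(1-a)^{d+2}}\,\mathcal R_B(f).
\end{equation}
Consequently, for every $\ell\ge1$, the first $\ell$ Neumann eigenfunctions $\phi_1,\dots,\phi_\ell$ of $\tube$ satisfy
\[
\mathcal E_B^\perp(\phi_j)\le\frac{(\varepsilon r)^2}{C_k}\,\frac{(1+a)^d}{(1-a)^{d+2}}\,\lambda_{B_\ell}.
\]
\end{corollary}

\section{Stability of the graph Laplacian via relative errors}
\label{sec:graph}
We now turn to the discrete model of~\cite[Section~4]{KRMC}, in which $n$ is the sample size and $\varepsilon\geq 0$ is the noise level. The clean points $Y_1,\dots,Y_n\in\R^p$ satisfy $|Y_i|\le R$. The observed points are $X_i=Y_i+Z_i$, where
\begin{equation}\label{eq:subg}
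\mathbb E\exp\langle\xi,Z_i\rangle\le\exp(\varepsilon^2|\xi|^2/2)\qquad\text{for all }\xi\in\R^p.
\end{equation}
For a bandwidth $\sigma>0$, the random-walk graph Laplacian is $\mathcal L=I-P$, where
\[
A_{ij}=e^{-|X_i-X_j|^2/\sigma^2},\qquad d_i=\sum_jA_{ij},\qquad \mathcal K_{ij}=\frac{A_{ij}}{d_id_j},\qquad P_{ij}=\frac{\mathcal K_{ij}}{\sum_l\mathcal K_{il}}.
\]
A bar marks the same quantities computed from the clean points.

In~\cite{KRMC}, the distance between $\mathcal L$ and $\overline{\mathcal L}$ is estimated by adapting an argument of Deng, Ling and Strohmer~\cite{DLS}. This requires bounds on $A-\overline A$ and $\mathcal K-\overline{\mathcal K}$, each in two norms, and a lower bound on the noisy degrees. We use instead that $P$ is built from positive numbers by sums and quotients, so that relative errors pass through both normalizations. Entrywise comparison is a familiar tool for noisy graph Laplacians. It is used by El Karoui and Wu~\cite[Section~2.1]{EW} for the row normalization, by Cheng and Landa~\cite{ChL}, with relative errors, for the bi-stochastic normalization, and by Ageev and Aizenbud~\cite{AA} for the unnormalized Laplacian.

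\begin{theorem}\label{thm:graph}
Let $c>0$, $s>2$ and $n\ge\max\{2,\,p,\,2048\,psc\}$, and suppose that $\varepsilon/\sigma\le\sqrt{c/(n\log n)}$. Then, with probability at least $1-2n^{2-s}$,
\[
\|\mathcal L-\overline{\mathcal L}\|_F\le124\sqrt{psc}\,\exp\Big(\frac{5R^2}{\sigma^2}\Big)\,n^{-1/2}.
\]
\end{theorem}

This contains~\cite[Theorem~4.6]{KRMC}, which has $48$ in place of $5$ and also assumes that the $Z_i$ are independent.

\appendix

\section{Proofs from Section~\ref{sec:tube}}
\label{app:tube}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $\|\phi\|=1$. At the point $F(x,\nu)$, split the Euclidean gradient as $\nabla\phi=u+v$, with $u\in T_xB$ and $v\perp T_xB$. Then
\begin{equation}\label{eq:pyth}
\lambda=\|\nabla\phi\|^2=\|u\|^2+\|v\|^2.
\end{equation}

Fix a point and choose coordinates on $B$ with $g=I$ there. The vectors $\partial_jx$ and $e_\alpha$ then form an orthonormal basis of $\R^{d+k}$, and we identify $u$ and $v$ with their components in it. By Eq.~\ref{eq:HGamma}, the components of $\partial_ie_\beta$ are $-(H_\beta)_{ij}$ and $(\Gamma_\beta)_{i\alpha}$. Differentiating Eq.~\ref{eq:lift} gives $\partial_{n^\alpha}\lift=\langle\nabla\phi,\varepsilon e_\alpha\rangle$ and $\partial_i\lift=\langle\nabla\phi,\partial_ix+\varepsilon n^\beta\partial_ie_\beta\rangle$, that is,
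\begin{equation}\label{eq:chain}
\nabla_n\lift=\varepsilon v,\qquad
\nabla_x\lift=u-\varepsilon n^\beta H_\beta u+\varepsilon n^\beta\Gamma_\beta v.
\end{equation}
Since $|n|<r$ and each $H_\beta$ is symmetric, the Cauchy--Schwarz inequality in $\beta$ gives
\[
|\varepsilon n^\beta H_\beta|=\varepsilon\max_{|w|=1}|n^\beta w^TH_\beta w|\le a,
\qquad
|\varepsilon n^\beta\Gamma_\beta|\le\varepsilon\sum_\beta|n^\beta|\,|\Gamma_\beta|\le b.
\]
Hence, at every point, $|g^{-1/2}\nabla_x\lift|$ differs from $|u|$ by at most $a|u|+b|v|$. By the triangle inequality in $L^2$, the number $h=\|g^{-1/2}\nabla_x\lift\|$ satisfies
\begin{equation}\label{eq:key}
\big|\,h-\|u\|\,\big|\le a\|u\|+b\|v\|.
\end{equation}
Solving for $\|u\|$, using $a<1$, and substituting in Eq.~\ref{eq:pyth}, we obtain
\begin{equation}\label{eq:twosided}
\frac{(h-b\|v\|)_+^2}{(1+a)^2}+\|v\|^2\ \le\ \lambda\ \le\ \frac{(h+b\|v\|)^2}{(1-a)^2}+\|v\|^2,
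\end{equation}
where $y_+=\max\{y,0\}$. By Eq.~\ref{eq:energies} and $\nabla_n\lift=\varepsilon v$,
\[
h^2=\lambda_{B_2}\Eh,\qquad \|v\|^2=\frac{C_k\Ev}{(\varepsilon r)^2},\qquad b\|v\|=\twist\sqrt{C_k\Ev}.
\]
The upper bound in Eq.~\ref{eq:twosided} is therefore Eq.~\ref{eq:main3}. The lower bound gives Eq.~\ref{eq:main1} on dropping its first term. It gives Eq.~\ref{eq:main2} because $(h-b\|v\|)_+^2\ge h^2-2hb\|v\|$: if $h\ge b\|v\|$, expand the square, and otherwise the right side is at most zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:energies}]
Part (i) is immediate from Eq.~\ref{eq:main1}. For (ii), Eq.~\ref{eq:key}, the Cauchy--Schwarz inequality and Eq.~\ref{eq:pyth} give
\[
h\le(1+a)\|u\|+b\|v\|\le\sqrt{(1+a)^2+b^2}\,\sqrt\lambda.
\]
In (iii), the hypothesis says that $\|v\|^2\le(1-\eta)\lambda$, so $\|u\|^2\ge\eta\lambda$. By Eq.~\ref{eq:key},
\[
h\ge(1-a)\|u\|-b\|v\|\ge\big((1-a)\sqrt\eta-b\sqrt{1-\eta}\big)\sqrt\lambda.
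\]
The coefficient of $\sqrt\lambda$ is positive by the condition on $\eta$, so we may square both sides.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
Eq.~\ref{eq:chain} holds for every smooth function. When $\lift=f(x)$, it gives $v=0$ and
\[
(1-a)|\nabla\phi|\le|\mathrm{grad}\,f|\le(1+a)|\nabla\phi|.
\]
The linear map $(u,v)\mapsto(\nabla_x\lift,\nabla_n\lift)$ in Eq.~\ref{eq:chain} is the transpose of $dF$. It is block triangular, with determinant $\varepsilon^k\det(I-\varepsilon n^\beta H_\beta)$. The density of our measure with respect to $dV_B\,dn$ thus lies between $\varepsilon^k(1-a)^d$ and $\varepsilon^k(1+a)^d$. Using these bounds in the numerator and denominator of $\|\nabla\phi\|^2/\|\phi\|^2$ gives Eq.~\ref{eq:rayleigh}, as $\varepsilon^k$ and the volume of $\{|n|<r\}$ cancel.

Now let $f$ range over the span of the first $\ell$ Neumann eigenfunctions of $B$. Then $\mathcal R_B(f)\le\lambda_{B_\ell}$ for $f\neq 0$, and the corresponding functions $\phi$ form an $\ell$-dimensional subspace of $H^1$. By the min--max principle, the first $\ell$ Neumann eigenvalues of $\tube$ are at most $(1+a)^d(1-a)^{-d-2}\lambda_{B_\ell}$. The claim follows from Eq.~\ref{eq:main1}.
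\end{proof}

\section{Proofs from Section~\ref{sec:graph}}
\label{app:graph}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Rescale so that $\sigma=1$. By Eq.~\ref{eq:subg} and the Chernoff bound, each coordinate of each $Z_i$ exceeds $\sqrt{2sc/n}$ in absolute value with probability at most $2n^{-s}$. There are $np\le n^2$ coordinates. Hence, with probability at least $1-2n^{2-s}$,
\[
\max_i|Z_i|\le z:=\sqrt{2psc/n}\le1/32.
\]
The rest of the argument is deterministic. The noise changes each squared distance by at most
\[
8Rz+4z^2\le\theta:=8z(1+R^2).
\]
So each $A_{ij}$, and hence each $d_i$, is within a factor $e^{\theta}$ of its clean value. It follows that
\begin{equation}\label{eq:P}
P_{ij}=\frac{A_{ij}/d_j}{\sum_lA_{il}/d_l}
\end{equation}
is within a factor $e^{4\theta}$ of $\overline P_{ij}$. Since the exponential is convex and $32z\le1$,
\[
|P_{ij}-\overline P_{ij}|\le(e^{4\theta}-1)\overline P_{ij}\le32z\,e^{1+R^2}\,\overline P_{ij}.
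\]
For the clean data, $ne^{-4R^2}\le\overline d_i\le n$. In the clean version of Eq.~\ref{eq:P}, the numerator is therefore at most $e^{4R^2}/n$, and the denominator is at least $\overline d_i/n\ge e^{-4R^2}$. The entries of $\overline P$ are thus at most $e^{8R^2}/n$. They sum to $n$, so $\|\overline P\|_F^2\le e^{8R^2}$. We conclude that
\[
\|\mathcal L-\overline{\mathcal L}\|_F=\|P-\overline P\|_F\le32z\,e^{1+5R^2},
\]
and the result follows because $32\sqrt2\,e<124$.
\end{proof}

\end{document}
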